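\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{dsfont}
\allowdisplaybreaks
\newtheorem{lemma}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{defn}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\ind}{\mathds{1}}

\begin{document}

\title{Sharp Limits on Beating the Best Source in\\ Scheduling for Information Accuracy and Freshness}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Several sources update a monitoring station over one channel. They differ in how often their transmissions succeed and in how often their measurements are accurate. Each delivery overwrites the previous one, and the reward is the accuracy of the stored update times a non-increasing freshness function of its age. Gudwani studied learning in this model, with geometric freshness $d^n$, against an oracle that always schedules the best single source. We determine by how much this oracle can be beaten. For geometric freshness, and more generally for freshness functions that are new better than used in expectation, we find the exact worst-case ratio as a function of the feedback delays. In the original setting it is $1/(1-d)$. We then prove two bounds for every freshness function and any number of sources. A scheduler that never observes accuracy can raise an oracle reward of $\mu$ per slot to at most $2\mu-\mu^2$. A scheduler with no feedback can raise it to at most $3\mu/2$. Over all freshness functions, the first bound is sharp for each $\mu$ and the constant $3/2$ is the best possible. The last bound rests on a cyclic inequality, which shows that no feedback-free schedule beats the oracle when freshness is completely monotone.
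\end{abstract}

\section{Introduction}
A monitoring application needs information that is both correct and recent, and its sensors are often good at only one of the two. A camera close to an object may take excellent images but have a poor link to the monitoring station. A distant camera may have a perfect link and produce images that are seldom usable.

Gudwani \cite{gudwani} captured this trade-off as follows. Source $k$ delivers its update with probability $p_k$, and the update is accurate with probability $q_k$. The monitoring station keeps the latest delivered update. An inaccurate update is worth nothing, and an accurate one loses a factor $d$ of its value with each unit of Age-of-Information (AoI). The policies in \cite{gudwani} learn which single source earns the most, and their regret is measured against an oracle that schedules that source forever.

In this model a delivery can do harm, because it may erase a better update. This suggests using the two cameras together. The distant camera fills in whenever the stored image has lost its value. The close camera is tried in the remaining slots, where its failures erase nothing. Any gain of this kind is linear in the time horizon, so it outweighs every possible improvement of a logarithmic regret bound. We ask how large the gain can be and what feedback is needed to obtain it.

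\subsection{Our Contributions}
Let $f(n)$ be the value of an accurate update $n$ slots after its delivery, and let $\mu^*$ be the oracle's reward per slot.
\begin{enumerate}
\item[--] For a class of functions $f$ that contains geometric depreciation and hard deadlines, we find the exact worst-case ratio between the best policy and the oracle. The formula covers every delay in learning of deliveries and every equal or longer delay in learning their accuracy (Theorem~\ref{thm:delay}). In the setting of \cite{gudwani} it gives the regret lower bound $-\frac{d}{1-d}\mu^*T$, whose constant is sharp even for a policy that must learn the parameters.
\item[--] For every non-increasing $f$, a policy that never observes accuracy earns at most $2\mu^*-(\mu^*)^2$ per slot. Long deadlines approach this bound at every value of $\mu^*$ (Theorem~\ref{thm:ack}).
\item[--] Without feedback, the oracle cannot be beaten if $f$ is completely monotone (Theorem~\ref{thm:cm}). For every non-increasing $f$ it can be beaten by a factor of at most $3/2$, and this constant is sharp (Theorem~\ref{thm:open}).
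\end{enumerate}
The upper bounds hold for every horizon and any number of sources, even if the scheduler knows all the parameters. The matching examples use two sources.

\subsection{Related Work}
The closest work is \cite{gudwani}. It identifies the best single source, gives regret bounds of order $\log T$ and $\log^4T$ for two policies, and states a lower bound for policies that use the other sources only $O(T^\gamma)$ times, $\gamma<1$. It does not ask whether sustained switching can do better, and we know of no later work that bounds the gain. In the AoI bandits of \cite{fatale,atay} a delivery never hurts, so the most reliable channel is always the right choice.

Sensors of unequal precision are scheduled in \cite{singh,ma}, and age is traded against distortion and energy in \cite{rajaraman}. For pure age objectives, a stationary randomized policy is shown to be within a factor of two of optimal in \cite{kadota}. Scheduling without feedback is studied in \cite{arafa,cyclic}, and delayed feedback in \cite{banerjee}. These works use different objectives and do not bound the ratio considered here.

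Our bounds are akin to prophet inequalities, which compare a stopping rule with the maximum of independent random variables. The classical ratio is $2$ \cite{krengel}, and for variables in $[0,1]$ the sharp curve is Hill's $2\mu-\mu^2$ \cite{hill}. Stationary and delayed variants appear in \cite{kessel,martinez}. Theorem~\ref{thm:ack} arrives at Hill's curve for a different comparison, in which neither side sees the future and the weaker side makes no decisions after choosing a source. Its proof borrows the familiar split of a reward into a threshold and an excess \cite{samuelcahn}. We also use an elementary fact from reliability theory (Lemma~\ref{lem:nbue}, cf.\ \cite{klefsjo}) and the first step of the Jacobi continued fraction of a measure \cite{akhiezer}. Both are proved where they are needed.

\section{Problem Setup}
\subsection{System Model}
An instance consists of $K$ sources with parameters $p_k\in(0,1]$ and $q_k\in[0,1]$. In slot $t\ge1$ the scheduler selects a source $k(t)$. Let $U(t),V(t)$, $t\geq 1$, be independent and uniform on $[0,1]$, and put
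\[
P(t)=\ind\{U(t)\le p_{k(t)}\},\quad Q(t)=\ind\{V(t)\le q_{k(t)}\}.
\]
The update is delivered if $P(t)=1$ and is accurate if $Q(t)=1$.

\begin{defn}[Feedback delays]
Let $0\le D_P\le D_Q\le\infty$ be integers or infinite. A $(D_P,D_Q)$-policy selects $k(t)$ using the instance, private randomness, the values $P(s)$ for $s<t-D_P$, and the values $P(s)Q(s)$ for $s<t-D_Q$.
\end{defn}

The policies of \cite{gudwani} are $(0,0)$-policies. A $(0,\infty)$-policy receives acknowledgements but never learns whether an update was correct. An $(\infty,\infty)$-policy has no feedback.

\subsection{Performance Metric}
\begin{defn}[Reward]
A freshness function is a non-increasing $f:\{0,1,\dots\}\to[0,1]$ with $f(0)=1$. If $u$ is the last slot up to and including $t$ with $P(u)=1$, the reward in slot $t$ is
\[
r(t)=Q(u)f(t-u).
\]
It is $0$ before the first delivery. For a policy $\cP$ we write $J_\cP(T)=\sum_{t=1}^T\E[r(t)]$.
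\end{defn}

The model of \cite{gudwani} has $f(n)=d^n$ with $0<d<1$. Its conventions for the initial state and the indexing of slots change $J_\cP(T)$ by a bounded amount. We call $f(n)=\ind\{n<H\}$ the \emph{deadline} of length $H$. Throughout,
\[
I(n)=\sum_{j=0}^{n-1}f(j),\quad M=I(\infty),\quad G(x)=\sum_{n\ge0}f(n)x^n .
\]

\begin{defn}[Two classes of freshness functions]
The function $f$ is new better than used in expectation (NBUE) if $M<\infty$ and $\sum_{j\ge n}f(j)\le Mf(n)$ for all $n$. It is completely monotone if $f(n)=\int z^n\,m(\mathrm dz)$ for a probability measure $m$ on $[0,1]$, where $0^0=1$.
\end{defn}

Every summable $f$ with $f(n+j)\le f(n)f(j)$ is NBUE. This covers geometric, linear and Gaussian decay, as well as deadlines. Completely monotone functions include $(1+n)^{-a}$ for $a>0$. They also describe a station that serves several users with different depreciating factors.

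\subsection{Oracle Policy}
If source $k$ is always scheduled, the time since the last delivery is geometric in steady state, and the reward per slot is
\[
\mu_k=p_kq_kG(1-p_k).
\]
For $f(n)=d^n$ this is the index $p_kq_k/(1-d(1-p_k))$ of \cite{gudwani}. The oracle earns $\mu^*=\max_k\mu_k$ per slot, and we assume $\mu^*>0$. The regret of $\cP$ is $\mathcal R_\cP(T)=\mu^*T-J_\cP(T)$.

\subsection{Goal}
We seek the largest possible improvement over the oracle,
\[
\rho_f(D_P,D_Q)=\sup\ \limsup_{T\to\infty}\frac{J_\cP(T)}{\mu^*T},
\]
where the supremum is over all $K$, all instances and all $(D_P,D_Q)$-policies $\cP$.

\section{Main Results and Discussion}
Table~\ref{tab:summary} collects the main cases. All theorems are proved in the appendix.

\begin{table}[h]
\centering
\caption{Exact worst-case ratios to the oracle}
\label{tab:summary}
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{|c|c|c|}
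\hline
\textbf{Feedback} & $f(n)=d^n$ & $\sup_f\rho_f$\\ \hline\hline
None & $1$ & $3/2$\\ \hline
Deliveries & $1+\max_{L\ge1}\frac{d-d^L}{(1-d)L}$ & $2$\\ \hline
Deliveries, accuracy & $\frac1{1-d}$ & $\infty$\\ \hline
\end{tabular}
\end{table}

\subsection{The Exact Value of Delayed Feedback}
For $M<\infty$ and $n\ge1$, define
\[
\chi_D(n)=\begin{cases}I(n)/M,&n\le D,\\ 1,&n>D.\end{cases}
\]
Suppose that an accurate update is due to be overwritten after $n$ slots. Then $\chi_D(n)$ is the fraction of its total value $M$ that can be collected when news of the update is delayed by $D$ slots.

\begin{thm}[Exact ratio]\label{thm:delay}
Let $f$ be NBUE and $0\le D_P\le D_Q\le\infty$. Then $\rho_f(D_P,D_Q)$ equals
\begin{equation}\label{eq:rho}
\lambda=\sup_{L\ge1}\frac1L\Big[M\chi_{D_Q}(L)+\sum_{n=1}^{L-1}\chi_{D_P}(n)\Big].
\end{equation}
Every $(D_P,D_Q)$-policy satisfies $J_\cP(T)\le\lambda\mu^*T$ for all $T$. The ratio $\lambda$ is approached by two-source instances with $\mu^*\to0$.
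\end{thm}

For $f(n)=d^n$ we have $I(n)/M=1-d^n$, and \eqref{eq:rho} becomes
\[
\lambda=1+\sup_{L\ge1}\frac1L\Big[\sum_{D_P<n<L}d^n+\frac{d^L\,\ind\{L>D_Q\}}{1-d}\Big].
\]
This gives the middle column of Table~\ref{tab:summary}. For a common finite delay $D$ the best choice is $L=D+1$, so
\[
\rho_f(D,D)=1+\frac{d^{D+1}}{(1-d)(D+1)}.
\]

\begin{remark}\label{rem:nbue}
Without feedback, the bracket in \eqref{eq:rho} equals
\[
L+\sum_{n=0}^{L-1}\Big(f(n)-\frac1M\sum_{j\ge n}f(j)\Big).
\]
For NBUE $f$ every summand is non-negative. All of them vanish only if $f(n)=(1-1/M)^n$. Hence the geometric functions are the only NBUE functions for which feedback is needed to beat the oracle. For the deadline of length $H$ the best choice is $L=H$, and $\rho_f(\infty,\infty)=\frac32-\frac1{2H}$.
\end{remark}

\subsection{Scheduling with Acknowledgements Only}
The next bound needs no shape condition on $f$, and it is sharp for large as well as small $\mu^*$.

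\begin{thm}[No accuracy feedback]\label{thm:ack}
For every freshness function, every instance, every $(0,\infty)$-policy and every $T$,
\[
J_\cP(T)\le\big(2\mu^*-(\mu^*)^2\big)T .
\]
Conversely, let $\mu\in(0,1)$ and let $f$ be the deadline of length $H$. There are a two-source instance with $\mu^*=\mu$ and a $(0,\infty)$-policy with $J_\cP(T)/T\to1-(1-\mu)^{2-1/H}$.
\end{thm}

\begin{remark}
If accuracy is never observed, the best source therefore earns at least half as much as any policy, and $\mathcal R_\cP(T)\ge-T/4$. Neither constant can be improved uniformly in $f$.
\end{remark}

\subsection{Scheduling without Feedback}
\begin{thm}[Completely monotone freshness]\label{thm:cm}
If $f$ is completely monotone, then $J_\cP(T)\le\mu^*T$ for every instance, every $(\infty,\infty)$-policy and every $T$.
\end{thm}

\begin{thm}[Arbitrary freshness]\label{thm:open}
For every freshness function, every instance, every $(\infty,\infty)$-policy and every $T$,
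\[
J_\cP(T)\le\tfrac32\,\mu^*T.
\]
No smaller constant holds for all freshness functions, even for two sources and periodic schedules.
\end{thm}

\noindent\textit{Proof Outline for Theorems \ref{thm:cm} and \ref{thm:open}}: Let $x_t$ be the failure probability in slot $t$. Theorem~\ref{thm:cm} reduces to the cyclic inequality
\begin{equation}\label{eq:cyclic}
\sum_{t=1}^T\frac{\sum_{n\ge0}f(n)\,x_{t+1}\cdots x_{t+n}}{\sum_{n\ge0}f(n)\,x_t^n}\le T,
\end{equation}
with indices taken modulo $T$. For geometric $f$ this is an identity. It cannot simply be averaged over $d$, since $f$ also appears in the denominator. We expand $1/G$ in partial fractions and bound each cross term by a divided difference. The divided differences then cancel exactly.

For Theorem~\ref{thm:open} we write $f$ as a mixture of deadlines and replace each deadline by the geometric function with the same sum. The result is completely monotone, and no source becomes better under it, so it accounts for at most $\mu^*T$ of the reward. We charge the remainder to the intervals between deliveries. An interval of length $n$ is charged at most $\mu^*n/2$. \hfill$\qed$

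\subsection{Consequences for Learning}
When the delays are finite, not knowing the instance costs nothing in the long-run average. This follows from a standard explore-and-plan argument, which we include for completeness.

\begin{prop}\label{prop:learn}
Fix $f$, $K$ and $D_P\le D_Q<\infty$. There is a $(D_P,D_Q)$-policy $\mathcal L$ that does not use the values $p_k,q_k$ and satisfies, on every instance and for every $(D_P,D_Q)$-policy $\cP$,
\[
\liminf_{T\to\infty}J_{\mathcal L}(T)/T\ge\limsup_{T\to\infty}J_\cP(T)/T .
\]
\end{prop}

\begin{remark}
Take $f(n)=d^n$ and $D_P=D_Q=0$, as in \cite{gudwani}. By Theorem~\ref{thm:delay}, every policy satisfies
\[
\mathcal R_\cP(T)\ge-\frac{d}{1-d}\,\mu^*T .
\]
The policy $\mathcal L$ has regret at most $o(T)$ on every instance. On suitable two-source instances, $\limsup_T\mathcal R_{\mathcal L}(T)/(\mu^*T)$ is arbitrarily close to $-d/(1-d)$. The policies in our examples use both sources in a positive fraction of the slots, so they lie outside the class covered by the lower bound in \cite{gudwani}.
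\end{remark}

\section{Numerical Examples}
Table~\ref{tab:num} evaluates Theorem~\ref{thm:delay} at three depreciating factors used in the simulations of \cite{gudwani}. In all three cases, one slot of delay removes more than half of the largest possible gain.

\begin{table}[h]
\centering
\caption{The ratio $\rho_f(D_P,D_Q)$ for $f(n)=d^n$}
\label{tab:num}
\begin{tabular}{|c|c|c|c|c|}
\hline
$d$ & $(\infty,\infty)$ & $(0,\infty)$ & $(1,1)$ & $(0,0)$\\ \hline\hline
0.6 & 1 & 1.320 & 1.450 & 2.500\\ \hline
0.7 & 1 & 1.397 & 1.817 & 3.333\\ \hline
0.8 & 1 & 1.488 & 2.600 & 5.000\\ \hline
\end{tabular}
\end{table}

Our examples approach these ratios as $\mu^*\to0$, but moderate parameters already give substantial gains. Let $d=0.8$, $(p_1,q_1)=(1,\frac12)$ and $(p_2,q_2)=(\frac16,1)$, so that $\mu_1=\mu_2=\frac12$. Use source 2 in the two slots after each accurate delivery, and source 1 otherwise. A cycle between accurate deliveries has mean reward $1+\frac23+\frac49=\frac{19}9$ and mean length $1+\frac56+2\cdot\frac{25}{36}=\frac{29}9$. The reward per slot is $19/29$, about $31\%$ above the oracle.

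For an example without feedback, take the deadline of length $2$ and the sources $(1,\frac7{16})$ and $(\frac14,1)$. Each earns $56/128$ per slot alone. Alternating between them earns $\frac12\big(\frac7{16}+\frac14+\frac34\cdot\frac7{16}\big)=65/128$.

\section{Conclusions}
Over all freshness functions, the largest ratio by which the best single source can be beaten is $3/2$ without feedback and $2$ with acknowledgements. It is unbounded once accuracy is observed. For NBUE functions, including the geometric function of \cite{gudwani}, we found the ratio for all delays $D_P\le D_Q$. Two questions remain open for schedules without feedback. One is to describe all $f$ with $\rho_f(\infty,\infty)=1$. The other is to find the sharp bound at each fixed $\mu^*$, as Theorem~\ref{thm:ack} does for acknowledgements.

\section{Appendix}
\subsection{Preliminaries}
Fix $T$. Let $\cF_t$ be generated by the private randomness and by $U(s),V(s)$ for $s<t$. It determines $k(t)$. For $t\le T$ define
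\[
\tau_t=\min\{n\ge1: P(t+n)=1\text{ or }t+n=T+1\}.
\]
An update delivered in slot $t$ is stored for $\tau_t$ slots of the horizon, so
\begin{equation}\label{eq:decomp}
\sum_{t=1}^Tr(t)=\sum_{t=1}^TP(t)Q(t)I(\tau_t).
\end{equation}
Our upper bounds use $\mu^*$ only through
\begin{equation}\label{eq:feas}
p_kq_kG(1-p_k)\le\mu^*\quad\text{for all }k.
\end{equation}
Setting $f(n)=0$ for $n\ge T$ preserves \eqref{eq:feas} and the rewards up to slot $T$. We call this \emph{truncating} $f$, and we keep the original value of $\mu^*$ when we do so.

\begin{lemma}\label{lem:count}
Suppose that $\alpha(n)\le\beta(n)$ and $\beta(n)+\sum_{s=1}^{n-1}\alpha(s)\le\theta n$ for all $n\ge1$. Then on every sample path
\[
\sum_{t=1}^T\big[P(t)\beta(\tau_t)+(1-P(t))\alpha(\tau_t)\big]\le\theta T.
\]
\end{lemma}
\begin{proof}
Cut $\{1,\dots,T\}$ into blocks that begin at slot $1$ and at each delivery. In a block of length $n$, the values of $\tau_t$ are $n,n-1,\dots,1$, and only the first slot can contain a delivery. The block therefore contributes at most $\theta n$.
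\end{proof}

\begin{lemma}\label{lem:nbue}
If $f$ is NBUE, $p\in(0,1]$ and $x=1-p$, then $G(x)\ge M/(Mp+x)$. In particular, for every integer $H\ge1$,
\begin{equation}\label{eq:deadline}
\sum_{n=0}^{H-1}x^n\ge\frac{H}{Hp+x}=\sum_{n\ge0}\Big(1-\frac1H\Big)^nx^n .
\end{equation}
\end{lemma}
\begin{proof}
We have
\[
MG(x)\ge\sum_{n\ge0}x^n\sum_{j\ge n}f(j)=\frac{M-xG(x)}{p},
\]
which rearranges to the first claim. The second is the case of a deadline.
\end{proof}

\subsection{Proof of Theorem \ref{thm:delay}}
\begin{proof}
\emph{Upper bound.} Fix $t$ and write $p=p_{k(t)}$, $q=q_{k(t)}$. The variable $\chi_D(\tau_t)$ is determined by the values $P(s)$ with $t<s\le t+D$. This has two consequences.
\begin{enumerate}
\item[(i)] Decisions up to slot $t+D_P$ use no feedback from slot $t$ or later. Hence, given $\cF_t$, the variable $\chi_{D_P}(\tau_t)$ is independent of $(P(t),Q(t))$.
\item[(ii)] Decisions up to slot $t+D_Q$ use no accuracy feedback from slot $t$ or later. Hence, given $\cF_t$, the pair $(P(t),\chi_{D_Q}(\tau_t))$ is independent of $Q(t)$.
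\end{enumerate}
Suppose $q>0$, and put $A=\E[I(\tau_t)\mid\cF_t,P(t)=Q(t)=1]$. Since $I\le M\chi_D$ for every $D$, facts (ii) and (i) give, respectively,
\begin{align*}
pA&\le\E[P(t)M\chi_{D_Q}(\tau_t)\mid\cF_t],\\
(1-p)A/M&\le\E[(1-P(t))\chi_{D_P}(\tau_t)\mid\cF_t].
\end{align*}
By \eqref{eq:feas} and Lemma~\ref{lem:nbue}, $pq\le\mu^*\big(p+(1-p)/M\big)$. With $\beta=M\chi_{D_Q}$ and $\alpha=\chi_{D_P}$ we obtain
\begin{align*}
&\E[P(t)Q(t)I(\tau_t)\mid\cF_t]=pqA\\
&\qquad\le\mu^*\,\E[P(t)\beta(\tau_t)+(1-P(t))\alpha(\tau_t)\mid\cF_t].
\end{align*}
If $q=0$ the left side is zero and the bound still holds. Since $\alpha\le1\le\beta$, Lemma~\ref{lem:count} applies with $\theta=\lambda$. Together with \eqref{eq:decomp} it gives $J_\cP(T)\le\lambda\mu^*T$.

\emph{Lower bound.} Fix $L\geq1$, a multiple $N$ of $L$, and $\varepsilon\in(0,1)$. Take
\[
(p_1,q_1)=(1,\varepsilon),\qquad(p_2,q_2)=(\varepsilon/M,1).
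\]
Since $G\le M$, we have $\mu^*=\varepsilon$.

Divide time into frames of $N$ slots. The \emph{nominal} schedule uses source 1 in slots $1,L+1,2L+1,\dots$ of a frame and source 2 in the others. The policy follows this schedule until it learns of an accurate delivery in the current frame. It then uses source 2 until the frame ends. Source 2 is always accurate, so the news has delay $D_P$ for a delivery from source 2. For source 1 the policy waits for the accuracy feedback, which has delay $D_Q$.

For slot $s$ of a frame, let $n_s$ be the distance to the next nominal slot of source 1, counting slot $N+1$ as such a slot. Put $(w_s,D_s)=(1,D_Q)$ if $s$ is a nominal slot of source 1, and $(w_s,D_s)=(1/M,D_P)$ otherwise. Let $E_s$ be the event that slot $s$ has an accurate delivery and no other slot of the frame does. These events are disjoint. The nominal schedule is followed up to the first accurate delivery, and every slot has conditional probability at most $\varepsilon$ of such a delivery. Therefore
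\[
\mathbb P(E_s)\ge\varepsilon w_s(1-\varepsilon)^N .
\]

On $E_s$, only source 1 can overwrite the update within the frame. If $n_s\le D_s$, the update earns $I(n_s)$. If $n_s>D_s$, source 1 is not used again in the frame, and the update earns $I(N-s+1)$ within the frame. In both cases it earns at least
\[
M\chi_{D_s}(n_s)-\big(M-I(N-s+1)\big).
\]
In each period of the nominal schedule, $n_s=L$ for the slot of source 1, and $n_s$ runs through $L-1,\dots,1$ for the slots of source 2. Let $\lambda_L$ be the expression under the supremum in \eqref{eq:rho}. Summing over $s$ and using $w_s\le1$ gives
\[
\liminf_{T\to\infty}\frac{J_\cP(T)}{\mu^*T}\ge(1-\varepsilon)^N\Big[\lambda_L-\frac1N\sum_{i=1}^N(M-I(i))\Big].
\]
Let $\varepsilon\to0$ and then $N\to\infty$. Since $I(i)\to M$, the right side tends to $\lambda_L$. Finally, take the supremum over $L$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:ack}}
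\begin{proof}
\emph{Upper bound.} Write $\mu=\mu^*$. The case $\mu=1$ is trivial, so assume $\mu<1$, and truncate $f$. Let $Z_p$ have the law $\mathbb P(Z_p=n)=p(1-p)^n$, $n\geq0$, and put
\[
F(p)=\E f(Z_p)=pG(1-p).
\]
Then $F$ is continuous, $F(0+)=0$ and $F(1)=1$. Choose $p_0\in(0,1)$ with $F(p_0)=\mu$, and put $x_0=1-p_0$. Define
\[
\phi_k(n)=(q_kf(n)-\mu)^+,\quad\Phi_k(n)=\sum_{j\ge0}x_0^j\phi_k(n+j).
\]
If $u\le t$ is the slot of the last delivery, set
\[
Y_t=\phi_{k(u)}(t-u),\qquad W_t=\Phi_{k(u)}(t-u+1).
\]
Both are zero before the first delivery, and $W_0=0$. The decisions and deliveries of a $(0,\infty)$-policy are independent of the sequence $V$. We may thus replace $Q(u)$ by $q_{k(u)}$ in $\E[r(t)]$, which gives $\E[r(t)]\le\mu+\E[Y_t]$.

Write $k=k(t)$, $p=p_k$, $q=q_k$ and $x=1-p$. The variable $Y_t+x_0W_t$ equals $\Phi_k(0)$ if $P(t)=1$, and it equals $W_{t-1}$ otherwise. Hence
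\begin{multline}\label{eq:drift}
\E[Y_t+x_0W_t-x_0W_{t-1}\mid\cF_t]\\=p\Phi_k(0)+(p_0-p)W_{t-1}.
\end{multline}
It suffices to bound the right side by $\mu(1-\mu)$. Summing over $t$ and using $W_T\ge0$ then gives $\sum_t\E[Y_t]\le\mu(1-\mu)T$, as required.

\emph{Case 1: $p\le p_0$.} For every source $i$ we have $\phi_i(n+j)\le(1-\mu)f(j)$. So every value $\Phi_i(n)$ is at most $(1-\mu)G(x_0)=\mu(1-\mu)/p_0$. The coefficients in \eqref{eq:drift} are non-negative and sum to $p_0$, and the bound follows.

\emph{Case 2: $p>p_0$.} It is enough to show that $p\Phi_k(0)\le\mu(1-\mu)$. Let $\ell$ be the number of $n$ with $qf(n)>\mu$. We may assume $\ell\ge1$. Put
\begin{align*}
A&=\E[f(Z_{p_0})\mid Z_{p_0}<\ell],\\
B&=\E[f(Z_{p_0})\mid Z_{p_0}\ge\ell].
\end{align*}
Then $0\le B\le A\le1$, $A>0$ and $A-\mu=x_0^\ell(A-B)$. The likelihood ratio of $Z_p$ to $Z_{p_0}$ is non-increasing. So, conditioned on either range, $Z_p$ is stochastically smaller than $Z_{p_0}$. Since $f$ is non-increasing,
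\[
F(p)\ge A(1-x^\ell)+Bx^\ell .
\]
By \eqref{eq:feas}, $q\le\mu/F(p)$, and therefore
\[
qA-\mu\le\mu\,\frac{x^\ell(A-B)}{A(1-x^\ell)} .
\]
The function $(1-x)x^\ell/(1-x^\ell)=1/\sum_{j=1}^\ell x^{-j}$ is increasing in $x$, and $x<x_0$. It follows that
\begin{align*}
p\Phi_k(0)&=\frac{p(1-x_0^\ell)}{p_0}(qA-\mu)\le\mu\,\frac{x_0^\ell(A-B)}{A}\\
&=\mu\Big(1-\frac\mu A\Big)\le\mu(1-\mu).
\end{align*}

\emph{Lower bound.} Let $(p_1,q_1)=(1,\mu)$ and $q_2=1$, and choose $p_2$ with $(1-p_2)^H=1-\mu$. Under the deadline of length $H$, both sources earn $\mu$. Use source 1 in slot $1$ and whenever the last delivery took place $H$ slots earlier. Use source 2 otherwise. The stored update then never expires.

The intervals between deliveries, together with the updates that end them, are i.i.d. The accuracy of the update stored during an interval is independent of the length of that interval. An update other than the first is inaccurate exactly when source 2 fails $H-1$ times and source 1 then errs. By the law of large numbers and bounded convergence,
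\[
\frac{J_\cP(T)}T\to1-(1-p_2)^{H-1}(1-\mu)=1-(1-\mu)^{2-1/H}.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{thm:cm}}
In this subsection all sequences have period $T$, and $\sum_t$ runs over one period. If $\varphi$ is non-decreasing on an interval that contains all the terms $a_t$, then
\begin{equation}\label{eq:mono}
\sum_t\varphi(a_t)(a_t-a_{t+1})\ge\sum_t\int_{a_{t+1}}^{a_t}\varphi=0 .
\end{equation}
Given $x_t\in[0,1]$ and $d\in[0,1)$, define
\[
g_t(d)=\sum_{n\ge0}d^nx_tx_{t+1}\cdots x_{t+n},\quad X(d)=\sum_tg_t(d).
\]
Then $0\le g_t(d)\le1/(1-d)$ and
\begin{equation}\label{eq:rec}
g_t(d)=x_t\big(1+d\,g_{t+1}(d)\big).
\end{equation}

\begin{lemma}\label{lem:key}
For distinct $c,d\in[0,1)$,
\[
\sum_t\frac{x_tg_t(d)}{1-cx_t}\ge\frac{X(d)-X(c)}{d-c}.
\]
\end{lemma}
\begin{proof}
Write $g_t=g_t(d)$. For $0\le g\le1/(1-d)$ we have $1+(d-c)g>0$, because $c<1$. On this interval the function $\zeta(g)=g/(1+(d-c)g)$ is continuous, non-negative and strictly increasing. Put
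\[
w_t=1+(d-c)g_t,\qquad z_t=\zeta(g_t)=g_t/w_t .
\]
We show that $\sum_tg_tz_t$ lies between the two sides of the lemma.

\emph{Step 1.} Let $v_t=(1+dg_{t+1})(1-cx_t)>0$. By \eqref{eq:rec}, $v_t=w_t-d(g_t-g_{t+1})$. The tangent inequality $1/v\ge1/w+(w-v)/w^2$ gives
\[
\frac{x_tg_t}{1-cx_t}=\frac{g_t^2}{v_t}\ge g_tz_t+d\,\zeta(g_t)^2(g_t-g_{t+1}).
\]
The last term has a non-negative sum by \eqref{eq:mono}. So the left side of the lemma is at least $\sum_tg_tz_t$.

\emph{Step 2.} Let $\kappa_t=(g_t(d)-g_t(c))/(d-c)$. By \eqref{eq:rec}, $\kappa_t=x_t(g_{t+1}+c\kappa_{t+1})$. Hence
\[
\kappa_t=g_ty_t,\quad\text{where }y_t=\frac{g_{t+1}+c\kappa_{t+1}}{1+dg_{t+1}} .
\]
It follows that $(1+dg_t)y_{t-1}=g_t+cg_ty_t$. Divide by $w_t$ and use $(1+dg_t)/w_t=1+cz_t$ to get
\begin{equation}\label{eq:y}
z_t-y_{t-1}=cz_t(y_{t-1}-y_t).
\end{equation}
Choosing $t$ so that $y_{t-1}$ is largest shows that $\max y\le\max z$. In the same way $\min y\ge\min z$. So every $y_t$ lies in the range of $\zeta$, on which $\varphi(z)=(1+cz)\zeta^{-1}(z)$ is increasing. By \eqref{eq:y}, we have $z_t-y_t=(1+cz_t)(y_{t-1}-y_t)$ and $(z_t-y_{t-1})(y_{t-1}-y_t)\ge0$. Therefore
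\begin{align*}
g_tz_t-\kappa_t&=g_t(z_t-y_t)=\varphi(z_t)(y_{t-1}-y_t)\\
&\ge\varphi(y_{t-1})(y_{t-1}-y_t).
\end{align*}
By \eqref{eq:mono}, $\sum_tg_tz_t\ge\sum_t\kappa_t$, which is the right side of the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:cm}]
We may assume that the measure $m$ has finite support in $[0,1)$. Indeed, round each point of $[0,1]$ down to the grid $\{0,1/R,\dots,(R-1)/R\}$. This decreases $f$, so \eqref{eq:feas} is preserved, and the expected reward of the given schedule converges to $J_\cP(T)$ as $R\to\infty$. So let
\[
f(n)=\sum_{i=1}^Nm_id_i^n,\qquad0\le d_1<\dots<d_N<1,
\]
with $m_i>0$ and $\sum_im_i=1$.

After conditioning on the private randomness, the schedule is deterministic. Put $x_t=1-p_{k(t)}$ for $1\le t\le T$ and extend the sequence periodically. Let $h_t(d)=1+dg_{t+1}(d)$. By \eqref{eq:decomp} and \eqref{eq:feas},
\begin{align*}
J_\cP(T)&=\sum_{t=1}^Tp_{k(t)}q_{k(t)}\sum_{n=0}^{T-t}f(n)x_{t+1}\cdots x_{t+n}\\
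&\le\mu^*\sum_{i}m_iS_i,\quad\text{where }S_i=\sum_t\frac{h_t(d_i)}{G(x_t)} .
\end{align*}
It remains to prove $\sum_im_iS_i\le T$, which is \eqref{eq:cyclic}.

Consider $C(w)=\sum_im_i/(w-d_i)$. It decreases strictly from $+\infty$ to $-\infty$ between consecutive poles, so it has a simple zero $c_j\in(d_j,d_{j+1})$ for each $j<N$. Over the common denominator $\prod_i(w-d_i)$, its numerator is monic of degree $N-1$, so there are no other zeros. Thus, for some real $b$,
\begin{equation}\label{eq:pf}
\frac1{C(w)}=w-b-\sum_j\frac{\nu_j}{w-c_j},\quad\nu_j=\frac{-1}{C'(c_j)}>0 .
\end{equation}
Since $C(1/x)=xG(x)$, it follows that
\[
\frac1{G(x)}=1-bx-\sum_j\frac{\nu_jx^2}{1-c_jx}\qquad(0\le x\le1).
\]
Now use $\sum_th_t(d)=T+dX(d)$ and $x_th_t(d)=g_t(d)$, followed by Lemma~\ref{lem:key}:
\begin{align*}
S_i&=T+(d_i-b)X(d_i)-\sum_j\nu_j\sum_t\frac{x_tg_t(d_i)}{1-c_jx_t}\\
&\le T+\Big[d_i-b-\sum_j\frac{\nu_j}{d_i-c_j}\Big]X(d_i)+\sum_j\frac{\nu_jX(c_j)}{d_i-c_j}.
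\end{align*}
The bracket is zero by \eqref{eq:pf}, because $d_i$ is a pole of $C$. Averaging with the weights $m_i$ gives
\[
\sum_im_iS_i\le T-\sum_j\nu_jX(c_j)C(c_j)=T.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{thm:open}}
\begin{proof}
As before, we may take the schedule to be deterministic. Then $P(t)$, $Q(t)$ and $\tau_t$ are independent for each $t$. Truncate $f$ and put $m_H=f(H-1)-f(H)$ for $1\le H\le T$. These weights are non-negative and sum to one, and
\[
f(n)=\sum_Hm_H\ind\{n<H\},\quad I(n)=\sum_Hm_H\min(n,H).
\]

\emph{Step 1: the completely monotone part.} Define
\[
\tilde f(n)=\sum_Hm_H(1-1/H)^n,
\]
with partial sums $\tilde I$ and generating function $\tilde G$. By \eqref{eq:deadline}, $\tilde G\le G$. So no single source earns more than $\mu^*$ under $\tilde f$. Theorem~\ref{thm:cm} and \eqref{eq:decomp}, applied to $\tilde f$, give
\begin{equation}\label{eq:part1}
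\sum_{t=1}^T\E[P(t)Q(t)\tilde I(\tau_t)]\le\mu^*T .
\end{equation}

\emph{Step 2: the remainder.} We have $I-\tilde I=\sum_Hm_H\eta_H$, where
\[
\eta_H(n)=\min(n,H)-H\big(1-(1-1/H)^n\big)\ge0 .
\]
Consider any source $(p,q)$ of the instance, and let $x=1-p$. Both $f(n)$ and $x^n$ are non-increasing in $n$. Chebyshev's sum inequality and \eqref{eq:deadline} therefore give
\[
G(x)\ge\sum_{n<H}f(n)x^n\ge\frac{I(H)}H\sum_{n<H}x^n\ge\frac{I(H)}{Hp+x}.
\]
By \eqref{eq:feas}, $pq\le\mu^*(Hp+1-p)/I(H)$ for every $H$. Define
\[
\alpha(n)=\sum_H\frac{m_H\eta_H(n)}{I(H)},\quad\beta(n)=\sum_H\frac{m_HH\eta_H(n)}{I(H)},
\]
so that $\alpha\le\beta$. Apply the bound on $pq$ with index $H$ to the term $\eta_H$. By independence,
\begin{multline}\label{eq:part2}
\E[P(t)Q(t)(I-\tilde I)(\tau_t)]\\\le\mu^*\,\E[P(t)\beta(\tau_t)+(1-P(t))\alpha(\tau_t)].
\end{multline}

\emph{Step 3: the charge to one interval.} We have $\eta_H(0)=0$, and direct substitution shows that
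\[
H\big(\eta_H(s+1)-\eta_H(s)\big)+\eta_H(s)=s\,\ind\{s<H\}.
\]
Summing over $0\le s<n$ gives
\[
H\eta_H(n)+\sum_{s=1}^{n-1}\eta_H(s)=\binom{\min(n,H)}2\le\frac{\min(n,H)^2}2 .
\]
Moreover, $\min(n,H)/I(H)\le n/I(n)$. For $H\ge n$ this holds because $I$ is non-decreasing. For $H<n$ it holds because $I(s)/s$ is non-increasing. Hence
\[
\beta(n)+\sum_{s=1}^{n-1}\alpha(s)\le\frac n{2I(n)}\sum_Hm_H\min(n,H)=\frac n2 .
\]
By Lemma~\ref{lem:count}, the sum of \eqref{eq:part2} over $t$ is at most $\mu^*T/2$. Adding \eqref{eq:part1} and using \eqref{eq:decomp} gives $J_\cP(T)\le\frac32\mu^*T$.

\emph{Sharpness.} By Remark~\ref{rem:nbue}, the deadline of length $H$ has ratio $\frac32-\frac1{2H}$, which tends to $3/2$. With infinite delays, the two-source policy in the proof of Theorem~\ref{thm:delay} never leaves its nominal schedule, so it is periodic.
\end{proof}

\end{document}
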